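# Policy Learning with Weak Signals in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Koch, Chou, Bibaut and Kallus (2026) show that learning a binary treatment policy from $K$ noisy covariate cells has minimax regret of order $K^{-\beta/(2\beta+d)}$ when the treatment effect is $\beta$-Hölder. Their upper and lower bounds are exponentially far apart in the dimension $d$. We give finite-sample bounds that match up to universal constants, for any number $A$ of treatments. On fine designs, the missing factor is $(\min\{\log(eA\rho),d\}/\sqrt d)^\beta$ in the worst case, where $\rho$ bounds the density of the welfare weights. On coarse factorial designs, the exponent of $K$ itself changes. As $A\to\infty$, we find the exact minimax constant in closed form. For a single treatment in high dimension, we locate it within a factor of $1.26$.

## 1 Introduction

Personalizing a treatment requires one decision per covariate cell, and in digital experiments each cell carries little signal. Koch et al. (2026, Theorems 3 and 4) prove that smoothing across $K$ cells achieves the optimal regret rate $K^{-\beta/(2\beta+d)}$ on quasi-uniform designs. This rate is familiar from regression and classification (Stone, 1982; Yang, 1999; Audibert and Tsybakov, 2007). With many covariates, however, it is nearly flat in $K$, so the factors in front of it matter. Their lower bound carries a factor $4^{-d}$, and both bounds depend on the constants of the design.

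We determine these factors. Let $r=(\sigma^2/(L^2K))^{1/(2\beta+d)}\le1/2$, where $\sigma$ is the noise level and $L$ the Hölder constant, so that the classical rate is $Lr^\beta$. Suppose the effect is bounded by $H$ and each covariate has $m$ levels, with equal weight on all $K=m^d$ combinations. We show that the minimax regret is, up to universal constants,

$$
\min\Big\{H,\ \sigma,\ L\Big(\frac r{\sqrt d}+\sqrt{\frac rm}\Big)^\beta\Big\}. \tag{1}
$$

On fine grids this is smaller than $Lr^\beta$ by a factor $d^{\beta/2}$, a gain that partition pooling and kernel smoothing cannot achieve. Our general upper bound covers every design in the cube and any number of treatments. We then study the leading constant, which with many treatments is attained exactly by smoothing both the estimates and the resulting decisions.

The gain from dimension has a precedent in $L^2$ approximation by low frequencies (Kühn et al., 2014; Hsu et al., 2021). Those results use uniform measure, and transferring them would cost powers of $A$ and $\rho$. We obtain logarithms through a tail bound on the approximation error, using the exponential-weight method of Davies (1993). Our lower bounds replace disjoint bumps by overlapping balls with random treatment labels. Random balls are a standard device in metric partitioning (Charikar et al., 1998).

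## 2 Framework and Notation

### 2.1 Tasks, Treatments, and Regret

Task $k\in[K]$ has a known feature $x_k\in[0,1]^d$ and a known weight $p_k>0$, where $\sum_kp_k=1$. Write $Q_K=\sum_kp_k\delta_{x_k}$. There are $A\ge1$ treatments with rescaled effects $g_1,\dots,g_A$, and a control with $g_0=0$.

**Assumption 1 (Gaussian Observations).** The vectors $(Z_{k1},\dots,Z_{kA})$ are Gaussian and independent across $k$, with $\mathbb EZ_{ka}=g_a(x_k)$ and $\operatorname{Var}Z_{ka}\le\sigma^2$. We set $Z_{k0}=0$.

**Assumption 2 (Smooth Effects).** For some $\beta\in(0,1]$ and $L,H>0$, each $g_a$ satisfies $|g_a|\le H$ and $|g_a(x)-g_a(y)|\le L\|x-y\|_2^\beta$.

Both assumptions hold throughout. A rule assigns arm $a\in\{0,\dots,A\}$ to task $k$ with probability $\pi_{ka}(Z)$. Its regret is

$$
\sum_kp_k\Big\{\max_ag_a(x_k)-\sum_ag_a(x_k)\,\mathbb E\pi_{ka}(Z)\Big\}.
$$

Let $R_K^*$ be the minimax regret. The problem of Koch et al. is the case $A=1$. All our lower bounds use independent errors of known variance $\sigma^2$, so they also apply to rules that use variance estimates.

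### 2.2 Resolution and Concentration

With $\bar p=\max_kp_k$, define the *resolution*

$$
r=\Big(\frac{\sigma^2\,\bar p\,\log(eA)}{L^2}\Big)^{1/(2\beta+d)}.
$$

Choose an integer $m$ and divide $[0,1]^d$ into $m^d$ equal cubes, called *bins*. Let $\mathbb G$ be the set of bin centers and $\bar x_k$ the center of the bin containing $x_k$. Put

$$
\rho=m^d\max_{\text{bins }B}Q_K(B),\qquad 
\delta=\max_k\|x_k-\bar x_k\|_2,\qquad 
\ell=\min\{d,\log(eA\rho)\}.
$$

Thus $\rho\ge1$ is the peak of the histogram of welfare weights. The *factorial design* has one task at each point of $\mathbb G$, with equal weights. There $K=m^d$, $\rho=1$ and $\delta=0$.

The letters $c,C$ denote positive **universal** constants, and $\asymp$ hides only such constants. The Euclidean unit ball has volume $v_d\le(5/\sqrt d)^d$.

## 3 Policy Learning by Cosine Series

### 3.1 Cosine Policies

For $j\in\{0,\dots,m-1\}^d$, define $e_j(x)=\prod_i\cos(\pi j_ix_i)$ on $\mathbb G$. Let $S_u=\operatorname{span}\{e_j:\|j\|_1\le ud\}$.

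**Definition 1 (Cosine Policy).** Take $u=1/(30r)$.

- If $A=1$, minimize $\sum_kp_k(Z_{k1}-f(\bar x_k))^2$ over $f\in S_u$, and treat the tasks with positive fitted value.
- If $A\ge2$, consider all assignments $a(k)=\min\arg\max_af_a(\bar x_k)$ with $f_0=0$ and $f_1,\dots,f_A\in S_u$. Choose one maximizing $\sum_kp_kZ_{k,a(k)}$.

The first rule thresholds a linear smoother. The second is empirical welfare maximization (Kitagawa and Tetenov, 2018; Zhou et al., 2023).

**Theorem 1 (Regret Bound for Every Design).** *If $r\le1/2$ and $mr\ge\ell$, then*

$$
R_K^*\le C\min\Big\{H,\ L\Big(\frac{\ell r}{\sqrt d}+\sqrt{\frac{\ell r}m}+\delta\Big)^\beta\Big\}.
$$

*The cosine policy achieves this bound when $\ell\le d/20$, and partition pooling achieves it otherwise. In particular, every choice $m\ge d/r$ gives $R_K^*\le CL(\ell r/\sqrt d)^\beta$.*

Appendix A.1 contains the proof. The condition $r\le1/2$ asks for enough data to split each covariate in two.

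### 3.2 When the Bound is Sharp

**Theorem 2 (Minimax Lower Bounds).**

*(a) Let $r_0=r(K\bar p\rho)^{-1/(2\beta+d)}$ and $\ell_0=\min\{d,\log(eA)\}$. Every design with $mr_0\ge100$ satisfies*

$$
R_K^*\ge c\min\{H,\ L(\ell_0r_0/\sqrt d)^\beta\}.
$$

*(b) The factorial design with $mr\ge\ell$ satisfies*

$$
R_K^*\ge c\min\Big\{H,\ L\Big(\frac{\ell r}{\sqrt d}+\sqrt{\frac{\ell r}m}\Big)^\beta\Big\}.
$$

*(c) Let $\rho_*\ge2$, $K\ge m^d$, $\bar p=1/K$ and $mr\ge900$. Some equally weighted design with $\rho\le\rho_*$ satisfies*

$$
R_K^*\ge c\min\Big\{H,\ Lr^\beta\Big(\frac{\min\{d,\log(eA\rho_*)\}}{\sqrt d}\Big)^\beta\Big\}. \tag{2}
$$

**Corollary 1 (Sharp Rates).** *Let $r\le1/2$. For the factorial design with $A=1$, $R_K^*$ is within universal constants of (1), for every $m$ and $d$. Under the conditions of Theorem 2(c), if also $mr\ge d$, the largest $R_K^*$ over those designs is within universal constants of the right side of (2).*

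Appendix A.2 proves both statements. Along a quasi-uniform sequence of designs in the cube, $K\bar p$ and $\rho$ stay bounded for $m=\lfloor K^{1/d}\rfloor$. Theorems 1 and 2(a) therefore recover the rate of Koch et al.

The corollary shows two effects that this rate does not reveal. First, concentrating the welfare weights moves the multiplier from $d^{-\beta/2}$ to $d^{\beta/2}$, at a speed logarithmic in $\rho$. Adding treatments has the same effect.

Second, in the range $1\le mr\le d$, the square-root term dominates in (1). If $\sigma=L=H=1$, the regret there is of order

$$
K^{-\frac\beta2\left(\frac1d+\frac1{2\beta+d}\right)}.
$$

The classical exponent takes over only when each covariate has about $d^{1+d/(2\beta)}$ levels.

### 3.3 The Cost of Nonnegative Weights

A sharper analysis of partition pooling or kernel smoothing would not yield Theorem 1.

**Proposition 1 (Local Averaging).** *Consider the factorial design with $A=1$, $mr\ge800$ and $Lr^\beta\le H$. Let $w_{kj}\ge0$ be deterministic, with $\sum_jw_{kj}=1$. The policy $\mathbf 1\{\sum_jw_{kj}Z_{j1}>0\}$ has worst-case regret at least $cLr^\beta$.*

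The proof is in Appendix A.3. Relative to (1), these policies lose a factor of order at least $\min\{d,mr\}^{\beta/2}$, even with a separate bandwidth for each task.

## 4 Explicit Constants

We now use the factorial design. Let $\varphi(x)=(1-\|x\|_2^\beta)^+$ and

$$
h=\Big(\frac{(d+\beta)(d+2\beta)}{\beta^2v_d}\cdot\frac{\sigma^2\log A}{L^2K}\Big)^{1/(2\beta+d)}.
$$

From $x_k$, take a step $z\in m^{-1}\mathbb Z^d$ with probability proportional to $\varphi(z/h)$, reflecting at the faces of the cube. Let $w_{kj}$ be the probability of reaching $x_j$. Since $\varphi$ is radial, this matrix is symmetric and hence doubly stochastic. Define the *twice-smoothed policy* by

$$
\widehat a_k\in\arg\max_a\sum_jw_{kj}Z_{ja},\qquad 
\pi_{ja}=\sum_kw_{kj}\mathbf 1\{\widehat a_k=a\}.
$$

**Theorem 3 (Exact Constant for Many Treatments).** *Fix $d,\beta,L,H$. Let $m,A,\sigma$ vary so that $A\to\infty$, $h\to0$ and $mh\to\infty$. Then*

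$$
R_K^*=(1+o(1))\,Lh^\beta,
$$

*and the twice-smoothed policy attains this value.*

The proof is in Appendix A.4. The kernel $\varphi$ comes from exact sup-norm estimation (Korostelev, 1993; Donoho, 1994). The usual bound for a plug-in policy pays the smoothing bias twice, for the best arm and for the selected arm. Smoothing the decisions removes the second payment.

**Theorem 4 (One Treatment in High Dimension).** *Let $A=1$, fix $\beta,L,H,\sigma$, and put $\kappa_d=\frac14\big(\frac{2e}{\pi d}\big)^{\beta/2}$. With $U\sim\mathcal N(0,1)$, as $d\to\infty$,*

$$
\big(\mathbb E|U|^\beta-o(1)\big)\kappa_d\le\liminf_{m\to\infty}\frac{R_K^*}{Lr^\beta}\le\limsup_{m\to\infty}\frac{R_K^*}{Lr^\beta}\le(1+o(1))\kappa_d.
$$

The proof is in Appendix A.5. Since $\mathbb E|U|^\beta>0.794$ on $(0,1]$, the limiting ratio of the two bounds is below $1.26$.

## 5 Conclusion

We have determined how dimension, grid coarseness, welfare concentration and the number of treatments enter the minimax regret of smooth policy learning. The dependence on $\rho$ is sharp in the worst case over designs, and a particular irregular design can be easier. We do not settle the range $r>1/2$, the range $mr<\ell$ with many treatments, or the exact constant for fixed $A$.

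## A Mathematical Proofs

Lemmas 1–3 appear in Appendix A.6. We also use these standard facts.

- **Extension.** A Hölder function on a subset of $\mathbb R^d$ extends with the same Hölder constant and sup norm (McShane's formula, followed by clipping). It therefore suffices to construct signals on the tasks.
- **VC entropy.** Indicators of a class of VC dimension at most $N$ have $L^2(\mu)$ covering number at most $(2/\eta)^{CN}$, for every probability measure $\mu$ and radius $\eta<1$ (Vershynin, 2018, Theorem 8.3.18).
- **Gaussian suprema.** The expected supremum of a centered Gaussian process is at most $C\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta$, where $\mathcal N$ is the covering number in its increment metric (Dudley). It is also monotone in that metric (Sudakov–Fernique). See Vershynin (2018, Theorems 8.1.3 and 7.2.11).
- **Concentration and selection.** A centered $M$-Lipschitz function $F$ of a standard Gaussian vector $\gamma$ satisfies $\mathbb Ee^{\theta F}\le e^{\theta^2M^2/2}$ (Boucheron et al., 2013, Theorem 5.5). If such a function is selected using data $Z$, its expectation is at most $M\sqrt{2I(\gamma;Z)}$, where $I$ is mutual information (Xu and Raginsky, 2017, Lemma 1).

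### A.1 Proof of Theorem 1

Every rule has regret at most $2H$, so we need only prove the second term in the minimum.

**Partition pooling.** Suppose $\ell>d/20$. Split $[0,1]^d$ into $\lfloor1/r\rfloor^d$ equal cubes, whose side is at most $2r$. On each cube $B$, choose the arm maximizing $\sum_{x_k\in B}p_kZ_{ka}$. The Gaussian maximal inequality and Cauchy–Schwarz bound the regret by

$$
2L(2\sqrt d\,r)^\beta+\sum_B\sigma\Big(2\log(A+1)\sum_{x_k\in B}p_k^2\Big)^{1/2}
\le2L(2\sqrt d\,r)^\beta+\sqrt2Lr^\beta.
$$

This suffices because $\sqrt d<20\ell/\sqrt d$.

**Size of the cosine space.** Now suppose $\ell\le d/20$, so that $\ell=\log(eA\rho)$. Let $N=\dim S_u$ and $z=1-3r/2\ge1/4$. Then $-\log z\le3r$, and

$$
N\le\sum_{j\in\mathbb N_0^d}z^{\|j\|_1-ud}=\Big(\frac{z^{-u}}{1-z}\Big)^d\le\Big(\frac{2e^{0.1}}{3r}\Big)^d\le\Big(\frac3{4r}\Big)^d.
$$

Consequently,

$$
\sigma\sqrt{\bar pN\log(eA)}\le(3/4)^{d/2}Lr^\beta. \tag{3}
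$$

**Approximation.** Lemma 1 gives an approximant $\widetilde g_a\in S_u$ for each treatment. Its parameter satisfies $\varepsilon\le C(\ell r/\sqrt d+\sqrt{\ell r/m})$, because $mr\ge\ell$. Let $D_k=\max_{a\ge1}|g_a(x_k)-\widetilde g_a(\bar x_k)|$. Each bin has weight at most $\rho m^{-d}$, so summing the squared tail bound of Lemma 1 over treatments gives

$$
\Big(\sum_kp_kD_k^2\Big)^{1/2}\le L\delta^\beta+\big(7+9\sqrt{A\rho}\,e^{-\ell/2}\big)L\varepsilon^\beta\le L\delta^\beta+16L\varepsilon^\beta. \tag{4}
$$

**One treatment.** The fit is an orthogonal projection in $L^2(p)$ of rank at most $N$. Its bias is bounded by (4), and its total variance by $\sigma^2\bar pN$. At a task with the wrong decision, the loss is at most the estimation error. The claim follows from (3) and $(3/4)^{d/2}\le Cd^{-\beta/2}$.

**Several treatments.** The assignment generated by $(\widetilde g_a)$ has regret at most $2\sum_kp_kD_k$. Write $\xi_{ka}=Z_{ka}-g_a(x_k)$. Empirical maximization adds at most

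$$
\sum_{b=1}^A\mathbb E\max_{a(\cdot)}\sum_kp_k\xi_{kb}\mathbf 1\{a(k)=b\}.
$$

Each set $\{a(k)=b\}$ is an intersection of $A$ sets of the form $\{f>0\}$ or $\{f\ge0\}$ with $f\in S_u$. Each of these two classes has VC dimension at most $N$. The intersections thus have covering number at most $(2A/\eta)^{CNA}$.

Apply Dudley's inequality with $\mu_k\propto p_k^2$, and use $\sum_kp_k^2\le\bar p$ and (3). The added regret is at most

$$
CA^{3/2}\sigma\sqrt{\bar pN\log(eA)}\le Ce^{3d/40}(3/4)^{d/2}Lr^\beta\le CL(r/\sqrt d)^\beta.
$$

Finally, if $mr\ge d$, both $\sqrt{\ell r/m}$ and $\delta\le\sqrt d/m$ are at most $\ell r/\sqrt d$. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Suppose $ms\ge100$ and put $t=\sqrt d\,s/200$. The bins meeting a Euclidean ball of radius $2t$ lie in the concentric ball of radius $2t+\sqrt d/m$. Hence, for every $x\in\mathbb R^d$,

$$
Q_K(B(x,2t))\le\rho v_d(\sqrt d\,s/50)^d\le\rho(s/10)^d. \tag{5}
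$$

**Part (a).** Take $s=r_0$, and let $n_k$ count the tasks within distance $2t$ of $x_k$. By (5),

$$
\sum_kp_kn_k=\sum_jQ_K(B(x_j,2t))\le K\rho(r_0/10)^d.
$$

Thus tasks of total weight at least $1/2$ have $n_k\le2K\rho(r_0/10)^d$.

Apply Lemma 3 with the Euclidean norm, $b=\ell_0r_0/(2200\sqrt d)$ and $\alpha=\min\{H,Lb^\beta\}$. Since $\alpha^2\le L^2d\,r_0^{2\beta}$, those tasks satisfy

$$
\alpha^2n_k\le2d\,10^{-d}\sigma^2\log(eA)\le\tfrac15\sigma^2\log(eA).
$$

Therefore $R_K^*\ge\alpha/400$.

**Part (b).** Here $r_0=r$ and $\ell_0=\ell$. First suppose $mr\ge100$. Part (a) supplies the term $\ell r/\sqrt d$.

For the other term, apply Lemma 3 with the norm $\|\cdot\|_1$ and

$$
t=\frac{dr}{200},\qquad b=\frac{\ell r}{2200},\qquad \alpha=\min\{H,L(b/m)^{\beta/2}\}.
$$

Grid points satisfy $\|x-y\|_1\le m\|x-y\|_2^2$. Hence

$$
\alpha\min\{1,\|x-y\|_1/b\}\le\alpha\big(m\|x-y\|_2^2/b\big)^{\beta/2}\le L\|x-y\|_2^\beta.
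$$

A ball of radius $y$ in this norm has volume at most $(2ey/d)^d$. Taking $y=2t+d/(2m)$ gives $n_k\le K(r/10)^d$. Also $\alpha^2\le L^2d\,r^{2\beta}$. Every task therefore meets the condition of Lemma 3, and $R_K^*\ge\alpha/200$.

If instead $\ell\le mr<100$, the claimed rate is at most $C\min\{H,Lm^{-\beta}\}$. Since $mr\ge1$, we have $\sigma^2\log(eA)\ge L^2m^{-2\beta}$. Apply (9) with $\psi_j=\alpha\mathbf 1_{\{x_j\}}$ and $\alpha=\min\{H,Lm^{-\beta}/3\}$.

**Part (c).** If $\log\rho_*\le4\log(eA)$, spread the tasks as evenly as possible among the bins. Then $\rho\le2$ and $r_0\ge r/2$, so part (a) suffices.

Otherwise $\rho_*>e^4$ and $\log(eA\rho_*)\le\frac54\log\rho_*$. Put

$$
y=\min\{d,\tfrac12\log\rho_*\},\qquad t=\frac{\sqrt d\,r}{1800},\qquad b=t(1-e^{-y/d})\ge\frac{ty}{2d}.
$$

Draw a homogeneous Poisson process with one expected point per Euclidean ball of radius $t$. Let $E$ consist of those $x\in[0,1]^d$ that have exactly one Poisson point within distance $t$, this point being within distance $t-b$. The expected volume of $E$ is $e^{-1-y}$. Fix a realization with at least this volume.

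Place $K$ tasks in $E$, with at most $\lceil K|E\cap B|/|E|\rceil$ in each bin $B$. Since $K\ge m^d$,

$$
\rho\le e^{1+y}+1\le\min\{\rho_*,9^d\}.
$$

Center the bumps (10) at the Poisson points, with $\alpha=\min\{H,Lb^\beta\}$. By (5) with $s=r/9$, each bump has squared norm over the tasks at most

$$
\alpha^2K(r/10)^d\le d\,10^{-d}\sigma^2\log(eA).
$$

At every task, one bump equals $\alpha$ and all others vanish. Thus (9) gives $R_K^*\ge c\alpha$, which proves (2).

**The corollary.** Its second claim combines part (c) with Theorem 1. For the first, note that $\ell=1$ and $\sigma=Lr^\beta(mr)^{d/2}$.

If $mr\ge1$, the last entry of (1) is at most $2\sigma$, so part (b) and Theorem 1 apply. If $mr<1$, then $\sigma\le L(r/m)^{\beta/2}\le Lm^{-\beta}$, and (1) equals $\min\{H,\sigma\}$. The rule $\mathbf 1\{Z_{k1}>0\}$ has regret at most this value. The matching lower bound is (9) with single-task bumps of height $\min\{H,\sigma/3\}$. ∎

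### A.3 Proof of Proposition 1

Let all variances equal $\sigma^2$, and put $\alpha=Lr^\beta=\sigma/\sqrt{Kr^d}$. If at least half the tasks have $\sum_jw_{kj}^2\ge1/(Kr^d)$, the signal $g\equiv\alpha$ gives regret at least $\alpha\Phi(-1)/2$.

Otherwise, at least half satisfy the reverse inequality. Fix such a task, draw $X,X'$ independently from $\sum_jw_{kj}\delta_{x_j}$, and let $t=\sqrt d\,r/200$. A ball of radius $t$ contains at most $Kv_d(t+\sqrt d/m)^d\le K(r/32)^d$ tasks. Using $2w_{kj}w_{kj'}\le w_{kj}^2+w_{kj'}^2$, we get $\mathbb P(\|X-X'\|_2\le t)\le1/32$. For $\omega\sim\mathcal N(0,8t^{-2}I_d)$,

$$
\mathbb E\Big|\sum_jw_{kj}e^{i\omega\cdot x_j}\Big|^2=\mathbb Ee^{-4\|X-X'\|_2^2/t^2}\le\frac1{32}+e^{-4}<\frac1{16}.
$$

Two applications of Markov's inequality show that, with probability at least $1/2$, this modulus is at most $1/2$ and $\|\omega\|_2\le1200/r$.

Let $V$ be an independent uniform phase, and take

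$$
g(x)=\frac\alpha{1200}\Big(\cos(\omega\cdot x+V)-\frac12\Big)\mathbf 1\{\|\omega\|_2\le1200/r\}.
$$

Its increments are at most $\alpha\min\{1,\|x-y\|_2/r\}$, so it satisfies Assumption 2. On the event above, the smoother has nonpositive mean at $x_k$ for every $V$. It then treats task $k$ with probability at most $1/2$. The average regret is therefore at least $\frac{\alpha}{9600}\mathbb E(\cos V-\frac12)^+$. ∎

### A.4 Proof of Theorem 3

Let $I_q=\int\varphi^q$. Direct integration gives $I_2=2\beta^2v_d/\{(d+\beta)(d+2\beta)\}$, so

$$
L^2Kh^{2\beta+d}I_2=2\sigma^2\log A. \tag{6}
$$

**Upper bound.** Write $\bar g_{ka}=\sum_jw_{kj}g_a(x_j)$. The welfare of the twice-smoothed policy is exactly $K^{-1}\sum_k\bar g_{k,\widehat a_k}$. The Gaussian maximal inequality gives

$$
\mathbb E\bar g_{k,\widehat a_k}\ge\max_ag_a(x_k)-L\sum_jw_{kj}\|x_j-x_k\|_2^\beta-\sigma\Big(2\log(A+1)\sum_jw_{kj}^2\Big)^{1/2}.
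$$

Reflection does not increase the length of a step. By Riemann sums, the bias term is therefore at most $(1+o(1))Lh^\beta(1-I_2/I_1)$.

At distance more than $h$ from the boundary, $\sum_jw_{kj}^2\sim I_2/(I_1^2Kh^d)$. By (6), the noise term there is $(1+o(1))Lh^\beta I_2/I_1$. The remaining tasks form a vanishing fraction, and reflection increases their squared weight sum by at most a factor $2^d$. Adding the two terms proves the bound.

**Lower bound.** Fix $\eta,\zeta\in(0,1)$. For $z\in\zeta h\mathbb Z^d$, let

$$
\psi_z(x)=L\big((\eta h)^\beta-\|x-z\|_2^\beta\big)^+.
$$

These functions eventually satisfy Assumption 2. By Riemann sums and (6), eventually $\sum_k\psi_z(x_k)^2\le2\eta\sigma^2\log A$ for all $z$. At every point,

$$
\max_z\psi_z\ge Lh^\beta\big(\eta^\beta-(\zeta\sqrt d)^\beta\big),\qquad 
\sum_z\psi_z\le(1+2/\zeta)^dLh^\beta.
$$

Since $A\to\infty$, Lemma 2 gives $\liminf R_K^*/(Lh^\beta)\ge\eta^\beta-(\zeta\sqrt d)^\beta$. Let $\zeta\downarrow0$ and $\eta\uparrow1$. ∎

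### A.5 Proof of Theorem 4

Rescale so that $L=1$ and $\sigma^2/K=r^{2\beta+d}$. For fixed $d$, we have $r\to0$ and $mr\to\infty$ as $m\to\infty$. Let $\lambda_d=2\pi v_d^{-1/d}\ge\pi$. Stirling's formula gives $\kappa_d\sim\frac14(2/\lambda_d)^\beta$.

**Upper bound.** Put $\Lambda=\lambda_dd^{-2/d}/r$, and let $\Delta$ be the grid Laplacian of Appendix A.6. Let $\widehat g$ be the projection of $Z$ onto the eigenvectors of $-\Delta$ with eigenvalue at most $\Lambda^2$. Since $\Lambda\to\infty$ and $\Lambda/m\to0$, the rank is asymptotic to $(\Lambda/\lambda_d)^d$. The average variance is thus at most $(1+o(1))r^{2\beta}/d^2$.

To bound the bias, set $t=2/\Lambda$, $M=\beta t^{\beta-1}$ and $b=(1-\beta)t^\beta$. Concavity gives $y^\beta\le My+b$. Hence

$$
f(x)=b/2+\inf_y\{g(y)+M\|x-y\|_2\}
$$

is $M$-Lipschitz and within $b/2$ of $g$. Let $\bar f$ be its vector of bin averages.

For neighbors $x,y$ in direction $i$, the difference $m(\bar f(y)-\bar f(x))$ is the integral of $\partial_if$ against a probability density. For each $i$, these densities sum to at most $m^d$. Jensen's inequality gives $\langle\bar f,-\Delta\bar f\rangle\le\int_{[0,1]^d}\|\nabla f\|_2^2\le M^2$. The root mean squared bias is therefore at most

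$$
b/2+M/\Lambda+(\sqrt d/m)^\beta=\tfrac12(2/\Lambda)^\beta+o(r^\beta).
$$

Let $s^2$ be the resulting uniform bound on mean squared error. Treat task $k$ with probability $\frac12+\widehat g(x_k)/(2s)$, clipped to $[0,1]$. Such piecewise linear rules also appear in Montiel Olea et al. (2023). Where $g>0$, the loss is at most

$$
\frac{g(s-\widehat g)^+}{2s}\le\frac{(g-\widehat g+s)^2}{8s}\le\frac{(g-\widehat g)^2+s^2}{4s}.
$$

The case $g<0$ is symmetric. Thus the regret is at most $s/2$, and

$$
\limsup_m\frac{R_K^*}{r^\beta}\le\frac12\Big\{\frac14\Big(\frac{2d^{2/d}}{\lambda_d}\Big)^{2\beta}+\frac1{d^2}\Big\}^{1/2}\sim\kappa_d.
$$

**Lower bound.** Now put $\Lambda=\lambda_dd^{2/d}/r$ and $T=d^{1/4}$. Let $\Omega=\{\omega\in2\pi\mathbb Z^d:\|\omega\|_2\le\Lambda\}$, so that $N=|\Omega|\sim d^2r^{-d}$. With independent standard Gaussians $\gamma_\omega$, define

$$
G(x)=N^{-1/2}\sum_{\omega\in\Omega}\gamma_\omega\big(\cos(\omega\cdot x)+\sin(\omega\cdot x)\big).
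$$

This field has covariance $N^{-1}\sum_\omega\cos(\omega\cdot(x-y))$. For large $m$, its basis functions are orthonormal on the grid.

We first control its gradient. The uniform law on $\Omega/\Lambda$ converges to the uniform law on the unit ball. So, for large $m$ and all unit vectors $v$, the second and fourth moments of $\omega\cdot v$ are at most $\Lambda^2/d$ and $3\Lambda^4/d^2$. Using $2(1-\cos y)\le y^2$ and Hölder's inequality, for unit vectors $v,v'$,

$$
\mathbb E\big(v\cdot\nabla G(y)-v'\cdot\nabla G(y')\big)^2\le\frac{\Lambda^2}d\|v-v'\|_2^2+\frac{3\Lambda^4}{d^2}\|y-y'\|_2^2.
$$

Sudakov–Fernique comparison with a linear process gives

$$
\mathbb E\sup_{B(x,2T/\Lambda)}\|\nabla G\|_2\le\Lambda(1+4/T).
$$

Call a task *good* if this supremum, centered at the task, is at most $\Lambda'=\Lambda(1+5/T)$. By Gaussian concentration, each task is good with probability at least $1-e^{-T^2/2}$.

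Let $\chi(y)=\frac12\operatorname{sign}(y)(2\min\{|y|,T\})^\beta$. Then $|\chi|\le T$ and $|\chi(y)-\chi(y')|\le\min\{|y-y'|,2T\}^\beta$. Therefore $\Lambda'^{-\beta}\chi(G)$ is Hölder with constant one on the good tasks. Let our prior signal $g$ be its extension, bounded by $T\Lambda'^{-\beta}$, which is below $H$ for large $m$. Comparing the data with pure noise gives

$$
I(\gamma;Z)\le\frac{KT^2\Lambda'^{-2\beta}}{2\sigma^2}\le\frac{T^2r^{-d}}2.
$$

Let $\widetilde\chi$ replace $\chi$ by its chord on $[-1/T,1/T]$. It is odd and $T$-Lipschitz, and $\mathbb E|\chi-\widetilde\chi|(U)\le1/T$. For fixed $\pi\in[0,1]^K$, the average $K^{-1}\sum_k\pi_k\widetilde\chi(G(x_k))$ is centered and $T/\sqrt N$-Lipschitz in $\gamma$. For a data-dependent $\pi$, its expectation is therefore at most $T^2\sqrt{r^{-d}/N}\to d^{-1/2}$.

The loss $g^+-\pi g$ is 1-Lipschitz in $g$. Replacing $g$ by $\Lambda'^{-\beta}\widetilde\chi(G)$ yields

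$$
\liminf_m\Lambda'^\beta R_K^*\ge\mathbb E\widetilde\chi(U)^+-d^{-1/2}-T^{-1}-2Te^{-T^2/2}.
$$

As $d\to\infty$, the right side tends to $2^{\beta-2}\mathbb E|U|^\beta$, while $\Lambda'r\sim\lambda_d$. ∎

### A.6 Technical Lemmas

On $\mathbb G$, norms and inner products use the uniform probability measure. Write $x\sim y$ for grid neighbors, and define

$$
\Delta f(x)=m^2\sum_{y\sim x}(f(y)-f(x)).
$$

The functions $e_j$ form an orthogonal eigenbasis of $-\Delta$, with eigenvalues $4m^2\sum_i\sin^2(\pi j_i/2m)\ge4\|j\|_2^2$.

**Lemma 1 (Approximation with Small Tails).** *Let $g$ satisfy Assumption 2. For $u>0$ and $\ell\ge1$, put*

$$
\varepsilon=\frac\ell{u\sqrt d}+\sqrt{\frac\ell{um}}+\frac\ell m.
$$

*There is $\widetilde g\in S_u$ such that*

$$
\big\|(|g-\widetilde g|-7L\varepsilon^\beta)^+\big\|_{L^2(\mathbb G)}\le9e^{-\ell/2}L\varepsilon^\beta.
$$

**Proof.** Divide $g$ by $L\varepsilon^\beta$, so that $|g(x)-g(y)|\le(\|x-y\|_2/\varepsilon)^\beta$.

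*Regularization.* Consider the Moreau envelope

$$
f(x)=\min_{z\in\mathbb G}\{g(z)+\|x-z\|_2^2/\varepsilon^2\}.
$$

A minimizer $z$ satisfies $(\|x-z\|_2/\varepsilon)^2\le(\|x-z\|_2/\varepsilon)^\beta$. Hence $\|x-z\|_2\le\varepsilon$ and $0\le g-f\le1$. Using the same $z$ at a neighbor $y$ in direction $i$ gives

$$
f(y)-f(x)\le\frac{2|x_i-z_i|+1/m}{m\varepsilon^2}\le\frac3\ell.
$$

It follows that

$$
\Gamma(x):=m^2\sum_{y\sim x}\big((f(y)-f(x))^+\big)^2\le\frac{16}{\varepsilon^2}+\frac{4d}{m^2\varepsilon^4}\le\frac{20u^2d}{\ell^2}. \tag{7}
$$

*Truncation.* Let $P_s=e^{s\Delta}$ and $t=\ell/(8u^2d)$. Take $\widetilde g$ to be the projection of $P_tf$ onto $S_u$. Every discarded eigenvalue is at least $4u^2d$, and $\langle f,-\Delta f\rangle$ is the average of $\Gamma$. Therefore

$$
\|P_tf-\widetilde g\|^2\le e^{-\ell}\frac{\langle f,-\Delta f\rangle}{4u^2d}\le5e^{-\ell}. \tag{8}
$$

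*Tails of the smoothing error.* For $\theta=\pm\ell/3$, let $\phi_s=e^{-\theta f}P_s(e^{\theta f})$, so that $\phi_0=1$. Summing over unordered edges,

$$
\frac12\frac{d}{ds}\|\phi_s\|^2=m^{2-d}\sum_{x\sim y}\Big[2\cosh\big(\theta(f(y)-f(x))\big)\phi_s(x)\phi_s(y)-\phi_s(x)^2-\phi_s(y)^2\Big].
$$

Orient each edge so that $f(y)\ge f(x)$. Maximizing over $\phi_s(y)$ bounds its bracket by

$$
\sinh^2\big(\theta(f(y)-f(x))\big)\phi_s(x)^2\le2\theta^2(f(y)-f(x))^2\phi_s(x)^2,
$$

since the argument of $\sinh$ has modulus at most one. Only the one-sided quantity $\Gamma$ is thus needed. Grönwall's inequality and (7) give

$$
\|\phi_t\|\le\exp(2\theta^2t\max\Gamma)\le e^\ell.
$$

By Jensen's inequality, $e^{\theta(P_tf-f)}\le\phi_t$. So, for $W=|P_tf-f|$, the average of $e^{\ell W/3}$ is at most $2e^\ell$. Since $((W-6)^+)^2\le18e^{\ell(W-6)/3}$, we obtain $\|(W-6)^+\|\le6e^{-\ell/2}$. Finally,

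$$
|g-\widetilde g|\le7+(W-6)^++|P_tf-\widetilde g|,
$$

and (8) completes the proof. ∎

**Lemma 2 (Randomly Labeled Bumps).** *Let $\psi_1,\dots,\psi_J\ge0$ satisfy Assumption 2. If $A\ge2$, $\eta\in(0,1)$, and $\sum_k\psi_j(x_k)^2\le2\eta\sigma^2\log A$ for every $j$, then*

$$
R_K^*\ge\sum_kp_k\Big(\max_j\psi_j(x_k)-A^{-(1-\sqrt\eta)^2}\sum_j\psi_j(x_k)\Big)^+.
$$

*For any $A\ge1$, put $A_*=\max\{A,2\}$. If $\sum_k\psi_j(x_k)^2\le\frac15\sigma^2\log(eA)$ for every $j$, then*

$$
R_K^*\ge\frac12\sum_kp_k\Big(\max_j\psi_j(x_k)-A_*^{-1/4}\sum_j\psi_j(x_k)\Big)^+. \tag{9}
$$

**Proof.** Let $A\ge2$ and draw independent uniform labels $a_j\in[A]$. Set $g_a=\max_{j:a_j=a}\psi_j$, where an empty maximum is zero. These signals satisfy Assumption 2. At task $k$, the oracle earns $\max_j\psi_j(x_k)$, while a rule earns at most $\sum_j\psi_j(x_k)\pi_{k,a_j}$.

Fix $j$ and condition on the other labels. Let $P_0$ be the law of the data with bump $j$ removed, and $P_a$ the law with $a_j=a$. Their mean vectors differ by squared distance at most $2\eta\sigma^2\log A$. For $q=\eta^{-1/2}$, Hölder's inequality gives

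$$
\mathbb E_a\pi_{ka}\le\Big\|\frac{dP_a}{dP_0}\Big\|_{L^q(P_0)}(\mathbb E_0\pi_{ka})^{1-1/q}\le A^{\eta(q-1)}(\mathbb E_0\pi_{ka})^{1-1/q}.
$$

Average over $a$, using concavity and $\sum_a\pi_{ka}\le1$. This yields $\mathbb E\pi_{k,a_j}\le A^{-(1-\sqrt\eta)^2}$. The first claim follows because regret is nonnegative at each task.

For (9), take $\eta=1/4$ and use $\log A_*\ge\frac25\log(eA)$. This settles $A\ge2$.

A rule for $A=1$ can be applied to the two-treatment construction. Feed it $(Z_{k1}-Z_{k2})/2$ plus independent $\mathcal N(0,\sigma^2/2)$ noise, and read "treat" as arm 1 and "do not treat" as arm 2. The signal $(g_1-g_2)/2$ satisfies Assumption 2, and its binary regret is half the two-treatment regret. ∎

**Lemma 3 (Overlapping Balls).** *Let $\|\cdot\|$ be any norm, $t>0$, and $b=t\ell_0/(11d)$, where $\ell_0=\min\{d,\log(eA)\}$. Suppose $0<\alpha\le H$ and*

$$
\alpha\min\{1,\|x-y\|/b\}\le L\|x-y\|_2^\beta
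$$

*for all task features $x,y$. Let $n_k=\#\{j:\|x_j-x_k\|\le2t\}$ and $\mathcal T=\{k:\alpha^2n_k\le\frac15\sigma^2\log(eA)\}$. Then*

$$
R_K^*\ge\frac\alpha{200}\sum_{k\in\mathcal T}p_k.
$$

**Proof.** Draw a homogeneous Poisson process with $1/10$ expected points per ball of radius $t-b$. For each of its points $z$ within distance $t$ of a task in $\mathcal T$, define

$$
\psi_z(x)=\alpha\min\{1,(t-\|x-z\|)^+/b\}. \tag{10}
$$

These finitely many functions meet the conditions of (9).

Fix $k\in\mathcal T$ and $y\in(0,\alpha)$. The number of bumps exceeding $y$ at $x_k$ is Poisson, with some mean $n(y)$. Since $(1-b/t)^{-d}\le e^{\ell_0/10}\le A_*^{1/4}$, this mean lies in $[1/10,A_*^{1/4}/10]$. Moreover,

$$
\mathbb E\Big[\max_z\psi_z(x_k)-A_*^{-1/4}\sum_z\psi_z(x_k)\Big]=\int_0^\alpha\big(1-e^{-n(y)}-A_*^{-1/4}n(y)\big)\,dy.
$$

The integrand is concave in $n(y)$. Because $A_*\ge2$, it exceeds $1/100$ at both ends of the stated interval, and hence throughout it. Taking expectations in (9) proves the lemma. ∎
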